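# Feature Bagging Only Postpones Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case feature instability (FI) of recursive feature bagging. Suppose that a greedy learner runs for $T$ steps and examines a fresh random fraction $q$ of its $d$ features at each step. Let $\kappa$ solve $(1-q)^{-(T-\kappa)}=1+\kappa$. Every such learner with bounded output has $\mathrm{FI}\lesssim\min\{\kappa/d,1\}$, and dyadic random forests attain this rate. In high dimension their worst case is $(4\kappa+O(1/q))/d$, against $4T/d$ for a single tree. Subsampling is therefore worth only about $(\log T)/q$ levels of a deep tree. For the selection paths of random forward selection and dyadic forests, we prove the sharp rate $(\kappa^2+\min\{\kappa,\kappa^2\}/q)/d$. This shows that the shallow-depth bound of Ma and Sun (2026) for forward selection is optimal, extends it to arbitrary designs, and replaces their exponential bound for forests by the correct order. The lower bounds hold even on data where the non-bagged algorithm is optimally stable. In particular, feature bagging can turn a tree with zero FI into a forest that is asymptotically as unstable as any tree of the same depth.

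**Keywords:** stability, feature bagging, lower bounds, random forests, random forward selection.

## 1 Introduction

Bagging is one of the few methods that stabilize an arbitrary learning algorithm (Breiman, 1996; Soloff et al., 2024a). Ma and Sun (2026) study this effect along the feature axis. If $f^{-j}$ is the predictor $f$ retrained without feature $j$, their feature instability at a query $\mathbf x$ is
$$
\frac1d\sum_{j=1}^d\big(f(\mathbf x)-f^{-j}(\mathbf x)\big)^2 .
$$
When each base learner draws a fraction $q\le 1/2$ of the features once, they show that this quantity is $O(q/d)$ for every bounded learner.

Random forests redraw the features at every split (Breiman, 2001), so any guarantee for them must depend on the depth $T$. Ma and Sun give two such guarantees, both for a vector that encodes the selected features. For forward selection with an orthogonal design and $T\lesssim1/q$, their bound has order $qT^2/d$. For max-edge dyadic forests it has order $q(1+\sqrt2)^{2T}/d$. Neither comes with a lower bound, and both eventually exceed their non-bagged benchmark $2T/d$. This leaves a basic question:

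> *How much of the stability gained from feature bagging survives recursion?*

We answer it with matching upper and lower bounds.

1. We identify an *effective depth* $\kappa$ that governs the FI of every bounded greedy recursion. It grows linearly in $T$, then exponentially, and then linearly again. Dyadic forests attain the resulting bound, including its leading constant at large depth.

2. We determine the worst-case FI of both selection encodings of Ma and Sun, with no assumption on the data. The rate $qT^2/d$ is sharp for $T\le 1/q$. The factor $q$ is lost entirely by depth of order $q^{-1}\log(1/q)$.

3. We show that feature bagging can create all of this instability. The worst-case rates are attained on datasets where the non-bagged prediction has zero FI, or where the non-bagged encoding has FI exactly $2T/d$. For the encodings, $T\lesssim1/q$ is thus necessary and sufficient for bagging to improve stability on every dataset.

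Section 2 sets up the problem. Section 3 treats predictions, and Section 4 treats selection paths and finite ensembles. All proofs are in the appendix.

### 1.1 Related Works

**Stability.** Leave-one-out stability is a classical tool in learning theory (Bousquet and Elisseeff, 2002). Soloff et al. (2024a) prove an essentially tight guarantee for one round of instance subsampling, and Soloff et al. (2024b) extend it to Hilbert-valued outputs. Barber and Samworth (2026) bound the instability of a general ensemble by the norm of a covariance operator. Our Lemma S.2 is the covariance argument of these papers. Applied to a whole recursion, that argument gives a bound exponential in $qT$. The closest work is Ma and Sun (2026), whose algorithms and removal convention we adopt. We also use their observation that deleting a feature that was never selected leaves a greedy path unchanged.

**Bagging and greedy search.** Random forward selection is due to Mentch and Zhou (2020). Chen et al. (2025) bound its limiting selection probabilities under orthogonal designs by logistic curves, and our Lemma S.4 is a relative of those estimates. Instance bagging can increase variance (Buja and Stuetzle, 2006), and Edelhertz et al. (2026) report experiments in which it harms an already stable learner.

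Our constructions borrow three ideas. The gate adapts the standard bad example for greedy set cover, which goes back to Johnson (1974). The lock resembles a device of McMeel and Yoshida (2020), who prove sensitivity lower bounds for greedy submodular maximization using an indicator that fires once a prescribed set has been selected. Its least-squares version uses suppressor variables (see Das and Kempe, 2008). To our knowledge, the sharp dependence on $(q,T)$ and its attainment on data where the base algorithm is stable are new.

## 2 Basic Concepts

Throughout, the number of candidates $s$ satisfies $3\le s\le d/2$, and
$$
q=s/d,\qquad \alpha=-\log(1-q).
$$
Thus $q\le\alpha\le\min\{2q,\log 2\}$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are universal.

### 2.1 Greedy Recursions

**Definition 1.** Given a dataset and an auxiliary seed, such as a bootstrap sample, a *greedy recursion* assigns a strict ranking of $[d]$ to every history $(j_1,\dots,j_{t-1})$. At step $t$ it draws an independent uniform $s$-subset $\nu_t\subset[d]$ and lets $j_t$ be the top-ranked member of $\nu_t$. Its output $\mathbf w$ is a Hilbert-valued function of the data, the auxiliary seed and $(j_1,\dots,j_T)$.

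A feature is *used* once it appears in the history. We consider the following two recursions, which are Algorithms 1 and 2 of Ma and Sun (2026). Both run on a bootstrap sample and break ties by a fixed order on the features. All our results also hold without the bootstrap.

**Random forward selection (RFS).** Unused features are ranked by their *gain*, the decrease in the least-squares residual sum of squares when they are added. Used features come last. The encoding $\mathbf w_T\in\{0,1\}^d$ is the indicator of the used set.

**Max-edge dyadic forest.** Follow the cell of $[0,1]^d$ that contains the query $\mathbf x$. Features with fewer previous splits rank higher. Among features with equally many splits, the ranking is by the decrease in the within-cell sum of squares from a midpoint split, taken to be zero if a child is empty. The prediction is the mean label in the final cell, or zero if that cell is empty. The encoding $\mathbf w_T\in\{0,1\}^{T\times d}$ has a one in position $(r,k)$ if feature $k$ was split at least $r$ times. It carries the Frobenius norm.

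The path to $\mathbf x$ in a CART tree with data-dependent thresholds is also a greedy recursion.

### 2.2 Feature Instability

Following Ma and Sun (2026, Section 4.2), the run without feature $j$ uses the same randomness and replaces each $\nu_t$ by $\nu_t\setminus\{j\}$. Write $\mathbf w^{-j}$ for its output. The infinite ensemble has feature instability
$$
\mathrm{FI}_\infty=\frac1d\sum_{j=1}^d\big\|\mathbb E\mathbf w-\mathbb E\mathbf w^{-j}\big\|^2 ,
$$
where the expectations are over algorithmic randomness only. We write $\mathrm{FI}_{\rm nb}$ for the same quantity for the non-bagged algorithm, which uses $\nu_t=[d]$ and the original data.

### 2.3 Effective Depth

**Definition 2.** The *effective depth* $\kappa=\kappa(T)$ is the unique nonnegative solution of
$$
\kappa+\alpha^{-1}\log(1+\kappa)=T. \tag{1}
$$
We also set
$$
\Psi=\kappa^2+\frac{\min\{\kappa,\kappa^2\}}{q},\qquad T_*=\alpha^{-1}\log(1+\alpha^{-1}).
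$$

Roughly, $\kappa$ is the size of the largest prescribed set of features that a greedy recursion can expect to collect in full. It spends one step on each member, and about $\alpha^{-1}\log(1+\kappa)$ steps waiting for the last members to be offered. Table 1 gives the resulting orders.

| Depth | $\kappa$ (predictions) | $\Psi$ (selection paths) |
|---|---|---|
| $T\le 1/q$ | $qT$ | $qT^2$ |
| $1/q\le T\le T_*$ | $(1-q)^{-T}$ | $q^{-1}(1-q)^{-T}$ |
| $T\ge T_*$ | $q^{-1}+T-T_*$ | $(q^{-1}+T-T_*)^2$ |

*Table 1: Orders of $\kappa$ and $\Psi$. By Theorems 2 and 3, these are the worst-case orders of $d\cdot\mathrm{FI}_\infty$ whenever $d\ge100T$.*

## 3 Stability of Predictions

### 3.1 A Model-free Upper Bound

**Theorem 1.** *Suppose that the outputs of a greedy recursion lie in a ball of radius $\rho$. Let $\bar\kappa=\kappa$ if $\kappa\le1$, and $\bar\kappa=\lceil\kappa\rceil$ otherwise. Then, for every dataset,*
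$$
\mathrm{FI}_\infty\le\frac{\rho^2}{d}\left(2\sqrt{\bar\kappa}+15\sqrt{\frac{\log(1+\kappa)}{s}}\right)^2\le\frac{133\,\rho^2\kappa}{d}.
$$

Unlike the recursive bound of Ma and Sun, Theorem 1 needs no one-step Lipschitz condition. The proof cuts the path at a time $t$. At most $t$ features are selected before the cut, and no other feature influences that part of the path. After the cut, each feature escapes all candidate sets with probability $e^{-\alpha(T-t)}$. This limits the total squared influence of the remaining features to about $e^{\alpha(T-t)}-1$. The two contributions balance at $t=\kappa$.

### 3.2 Random Forests

Let $\Pi$ be the supremum of $d\cdot\mathrm{FI}_\infty$ for the prediction of the max-edge dyadic forest, over all queries and all datasets with labels in $[-1,1]$. Let $\Pi_0$ be the same supremum restricted to the queries and datasets with $\mathrm{FI}_{\rm nb}=0$.

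**Theorem 2.**

*(a) For all $T\ge1$, we have $\Pi\asymp\min\{\kappa,d\}$.*

*(b) If $d\ge T\log(2+T)$, then $|\Pi-4\kappa|\le C/q$.*

*(c) If $d\ge5T$, then $\Pi_0\ge\max\big\{c\kappa,\;4\kappa-C\sqrt{\kappa/q}\big\}$.*

For a non-bagged tree with $T\le d$, the corresponding supremum is exactly $4T$ (Appendix S.3). When $T\ge2T_*$, we have $\kappa\asymp T$, and part (b) becomes
$$
\Pi=4\Big(T-\frac{\log T}{\alpha}\Big)+O(1/q).
$$
In the worst case, a deep forest therefore behaves like a single tree that is $\alpha^{-1}\log T$ levels shorter, up to $O(1/q)$ levels.

Part (c) compares the two algorithms on the same data. Fix $q$, say $q=1/3$, and let $T\to\infty$ with $d\ge 5T$. There are datasets on which no feature removal changes the tree's prediction at the query, while the forest has $\mathrm{FI}_\infty\ge(4-o(1))T/d$. This does not mean that the forest is less accurate. In the example, it is unstable because it finds many necessary features that the single tree overlooks.

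The example for part (c) uses a very large sample and a particular query. Neither is needed for the rate in part (a). For $3\le\kappa\le d$, Remark S.1 attains that rate with $O(\kappa)$ observations and no bootstrap. It also attains the rate simultaneously at every point of a uniform design.

## 4 Stability of Selection Paths

### 4.1 Random Forward Selection and Random Forests

**Theorem 3.** *Consider the encoding $\mathbf w_T$ of either RFS or the max-edge dyadic forest.*

*(a) For every dataset, $\mathrm{FI}_\infty\le C\Psi/d$.*

*(b) If $d\ge100T$, there is a dataset (and, for the forest, a query) with*
$$
\mathrm{FI}_{\rm nb}=\frac{2T}{d}\qquad\text{and}\qquad\mathrm{FI}_\infty\ge\frac{c\,\Psi}{d}.
$$
*For RFS with $T\le1/q$, the design can be taken orthogonal.*

For $T\le1/q$, the rate $qT^2/d$ of Ma and Sun is therefore optimal. It also holds for correlated designs and for forests. At greater depths, exponential growth does occur, but its base is $(1-q)^{-1}$ rather than $(1+\sqrt2)^2$, and it stops at $T_*$.

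When $T\le d$, the non-bagged algorithm selects $T$ distinct features. Deleting any one of them changes its own entry of the encoding. Hence $\mathrm{FI}_{\rm nb}\ge T/d$ on every dataset, and Theorem 3 gives the following comparison.

**Corollary 1.** *For either encoding and $d\ge100T$,*
$$
\sup\ \frac{\mathrm{FI}_\infty}{\mathrm{FI}_{\rm nb}}\asymp\frac{\Psi}{T},
$$
*where the supremum is over datasets and queries. In particular, bagging improves stability on every dataset if $T\le c/q$, and worsens it on some dataset if $T\ge C/q$. For $T\ge2T_*$ it can worsen stability by a factor of order $T$.*

### 4.2 Finite Bagging

For $B$ independent rounds, each sharing its seed between the full and reduced runs, define
$$
\mathrm{FI}_B=\frac1d\sum_{j=1}^d\mathbb E\Big\|\frac1B\sum_{b=1}^B\big(\mathbf w^{(b)}-\mathbf w^{(b),-j}\big)\Big\|^2 .
$$

**Proposition 1.** *In the setting of Theorem 1,*
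$$
\mathrm{FI}_\infty\le\mathrm{FI}_B\le\mathrm{FI}_\infty+\frac{4\rho^2T}{dB}.
$$
*If $B\ge1/q$, then $\mathrm{FI}_B\lesssim\rho^2\kappa/d$, and both encodings satisfy $\mathrm{FI}_B\lesssim\Psi/d$. At $T=1$, the last conclusion requires $B\gtrsim1/q$.*

Our lower bounds thus hold for every ensemble size. Ma and Sun obtain the sufficient condition $B\gtrsim d(1-q)/q$ from a high-probability bound that treats the full and reduced ensembles separately. In mean square, shared seeds remove the factor $d$.

## 5 Conclusion

The effective depth in (1) determines the worst-case feature instability of recursive feature bagging. Subsampling gains a factor $q$ up to depth $1/q$. That gain disappears by depth of order $q^{-1}\log(1/q)$, and on individual datasets it can turn into a large loss.

These results concern worst-case data, as do the model-free guarantees that they sharpen. Our examples of destabilization at large depth use exponentially spread weights and, for RFS, nearly collinear features. We have not optimized the constants $c$ and $C$. We also do not treat $s\le2$, $q>1/2$, or the selection-path lower bound for $T>d/100$.

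# Appendix

## S.1 Useful Lemmas

We regard $\kappa(\cdot)$ as an increasing function of a real argument.

**Lemma S.1 (Effective depth).** *Write $\kappa=\kappa(T)$.*

1. *$qT/2\le\kappa\le\min\{T,e^{\alpha T}-1\}$ and $qT^2\le2\Psi$.*
2. *For $0\le u\le T$, we have $\kappa(T-u)\ge\kappa-u$ and $1+\kappa(T-u)\ge e^{-\alpha u}(1+\kappa)$.*
3. *If $\kappa+1/\alpha\le\ell\le T$, then $\kappa(T-\ell)\le\kappa/2$.*
4. *The orders in Table 1 hold.*

*Proof.* Both terms on the left of (1) are nonnegative, which gives the upper bound on $\kappa$. Since $\log(1+x)\le\min\{x,\sqrt x\}$, we have $T\le\kappa+\min\{\kappa,\sqrt\kappa\}/q$. This gives the rest of part 1.

For part 2, put $\kappa'=\kappa(T-u)$. Then
$$
u=(\kappa-\kappa')+\alpha^{-1}\log\frac{1+\kappa}{1+\kappa'},
$$
and both terms are nonnegative. At $\kappa'=\kappa/2$ the right side is at most $\kappa+1/\alpha$, which proves part 3.

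Part 1 gives $\kappa\asymp qT$ for $T\le1/q$. For $T\le T_*$ it gives $\alpha\kappa\le1$, so
$$
\kappa\le e^{\alpha T}-1=\kappa e^{\alpha\kappa}+e^{\alpha\kappa}-1\le4\kappa .
$$
In particular, $1/(4\alpha)\le\kappa(T_*)\le1/\alpha$. For $T\ge T_*$, the derivative $d\kappa/dT=[1+1/(\alpha(1+\kappa))]^{-1}$ therefore lies in $[1/5,1]$. This proves the orders of $\kappa$, and those of $\Psi$ follow. $\square$

The covariance argument of Soloff et al. describes the effect of *conditioning* on the absence of a feature. Deletion has a different law, because it can leave $s-1$ candidates. We reconcile the two with a dummy feature. A *padded candidate set* is a uniform $s$-subset of $\{0,1,\dots,d\}$ with $0$ discarded. Exchanging the names of $0$ and $j$ shows that
$$
\text{a padded set conditioned to avoid } j \text{ has the law of }\nu_t\setminus\{j\}. \tag{S.1}
$$
Put $\theta=s/(d+1)$.

**Lemma S.2 (Covariance bound).** *Let $Z$ be a Hilbert-valued function of $u$ independent padded sets. Let $I_j$ indicate that $j$ belongs to none of them. Then*
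$$
\sum_{j=1}^d\big\|\mathbb E[Z\mid I_j=1]-\mathbb EZ\big\|^2\le(e^{\alpha u}-1)\,\mathbb E\|Z-\mathbb EZ\|^2 .
$$

*Proof.* Define $I_0$ in the same way, before $0$ is discarded. Each $I_j$ has mean $\pi=(1-\theta)^u$. For $i\ne j$, we have $\mathbb E[I_iI_j]=(1-\theta)^u(1-q)^u\le\pi^2$. The covariance matrix of $(I_0,\dots,I_d)$ thus has diagonal $\pi(1-\pi)$ and a constant off-diagonal entry $-\gamma\le0$. Positive semidefiniteness gives $d\gamma\le\pi(1-\pi)$. Its largest eigenvalue is therefore at most $\lambda=\pi(1-\pi)(d+1)/d$.

Let $L_j=\mathbb E[Z\mid I_j=1]-\mathbb EZ=\pi^{-1}\mathbb E[(Z-\mathbb EZ)(I_j-\pi)]$. By Cauchy–Schwarz,
$$
\sum_j\|L_j\|^2=\frac1\pi\,\mathbb E\Big\langle Z-\mathbb EZ,\sum_j(I_j-\pi)L_j\Big\rangle
\le\frac1\pi\Big(\mathbb E\|Z-\mathbb EZ\|^2\cdot\lambda\sum_j\|L_j\|^2\Big)^{1/2}.
$$
It remains to check that $\lambda/\pi^2=\frac{d+1}{d}\big((1-\theta)^{-u}-1\big)\le(1-q)^{-u}-1$. This holds because $x\mapsto(1-x)^{-u}-1$ is convex and vanishes at zero, and $\theta=qd/(d+1)$. $\square$

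Let $R_k$ be the minimum of a uniform $k$-subset of $[d]$. Its law and first two moments are
$$
P_k(r)=\frac{\binom{d-r}{k-1}}{\binom dk},\qquad \mathbb ER_k=\frac{d+1}{k+1},\qquad\operatorname{Var}R_k=\frac{k(d+1)(d-k)}{(k+1)^2(k+2)} .
$$
Whatever the history, the rank of the next selected feature has law $P_s$. With a padded set, it has law $\widetilde P=(1-\theta)P_s+\theta P_{s-1}$.

**Lemma S.3 (Cost of padding).** *The total variation distance between $P_s^{\otimes u}$ and $\widetilde P^{\otimes u}$ is at most $\sqrt{26u}/d$.*

*Proof.* Let $H^2=\sum_r\big(\sqrt{P_s(r)}-\sqrt{\widetilde P(r)}\big)^2$. This squared Hellinger distance is subadditive over products, and its square root bounds total variation. It thus suffices to show $H^2\le26/d^2$.

Put $L=d-s+1$, $x_r=L+1-r$ and $a=L(s-1)/s$. For $1\le r\le L$,
$$
\frac{P_s(r)}{P_{s-1}(r)}=\frac{x_r}{a},\qquad
\frac{P_{s-1}(r)}{P_{s-2}(r)}=\frac{(x_r+1)(s-1)}{(s-2)(L+1)},\qquad x_r-a=\frac1\theta-r .
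$$
Using $x_r+1\le2x_r$, we obtain
$$
\frac{(\widetilde P(r)-P_s(r))^2}{P_s(r)}=\theta^2P_{s-1}(r)\frac{(x_r-a)^2}{ax_r}
\le\frac{2s\,\theta^2}{(s-2)L(L+1)}\Big(r-\frac1\theta\Big)^2P_{s-2}(r).
$$
The moment formulas give
$$
\mathbb E\Big(R_{s-2}-\frac1\theta\Big)^2\le(d+1)^2\Big(\frac{s-2}{s(s-1)^2}+\frac1{s^2(s-1)^2}\Big)=\frac1{\theta^2}.
$$
Since $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$, the ranks $r\le L$ contribute at most $6/L^2\le24/d^2$ to $H^2$. The only other rank is $L+1$, which contributes $\theta/\binom d{s-1}\le2/d^2$. $\square$

We will repeatedly use the fact that a candidate set misses $k$ given features with probability at most $(1-q)^k=e^{-\alpha k}$.

**Lemma S.4 (Collection).** *Let $(k_t)$ be an adapted, nonincreasing process of nonnegative integers. Suppose that $k_0\le K$ and $\mathbb P(k_{t+1}=k_t\mid\mathcal F_t)\le e^{-\alpha k_t}$. If $K\le\kappa(v)$ for an integer $v$, then*
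$$
\mathbb P(k_v>0)\le\frac{\min\{K,1/\alpha\}}{1+\kappa(v)} .
$$

*Proof.* If $k_t=k\ge1$, then
$$
\mathbb E[e^{\alpha k_{t+1}}-1\mid\mathcal F_t]\le e^{\alpha(k-1)}-1+e^{-\alpha k}\big(e^{\alpha k}-e^{\alpha(k-1)}\big)=e^{-\alpha}(e^{\alpha k}-1).
$$
The resulting inequality also holds for $k=0$. Iterating it and applying Markov's inequality gives
$$
\mathbb P(k_v>0)\le e^{-\alpha v}\,\frac{e^{\alpha K}-1}{e^\alpha-1}\le e^{-\alpha(v-K)}\min\{K,1/\alpha\}.
$$
Finally, $e^{-\alpha(v-K)}\le e^{-\alpha(v-\kappa(v))}=1/(1+\kappa(v))$. $\square$

## S.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** By Jensen's inequality, we may condition on the auxiliary seed. After translation and scaling, all outputs have norm at most one.

Set $t=0$ if $\kappa\le1$, and $t=\lceil\kappa\rceil\le T$ otherwise. Put $u=T-t$ and $\beta=e^{\alpha u}-1$. If $\kappa>1$, then (1) gives $\beta\le\kappa\le t$. If $\kappa\le1$, then $e^{\alpha\kappa}\le2^\kappa\le1+\kappa$, so $1+\beta\le(1+\kappa)^2$ and $\beta\le3\kappa$. In both cases,
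$$
\alpha u\le2\log(1+\kappa). \tag{S.2}
$$

Let $\widetilde{\mathbf w}$ be the output of a run that uses $\nu_1,\dots,\nu_t$ followed by $u$ independent padded sets. Condition on $\nu_1,\dots,\nu_t$, and let $\mu$ and $\mu_j$ be the conditional means of $\widetilde{\mathbf w}$ and $\mathbf w^{-j}$. Let $J=\{j_1,\dots,j_t\}$.

For $j\in J$, we use $\|\mu-\mu_j\|\le1+\|\mu\|$. For $j\notin J$, induction on the step shows that the run without $j$ has the same first $t$ selections as the full run. By (S.1), $\mu_j$ is then the conditional mean of $\widetilde{\mathbf w}$ given that all $u$ padded sets avoid $j$. The conditional variance of $\widetilde{\mathbf w}$ is at most $1-\|\mu\|^2$, so Lemma S.2 yields
$$
\sum_{j=1}^d\|\mu-\mu_j\|^2\le t(1+\|\mu\|)^2+\beta(1-\|\mu\|^2).
$$
If $\kappa>1$, the right side is at most $2t(1+\|\mu\|)\le4t$. If $\kappa\le1$, it is at most $3\kappa$. Removing the conditioning by Jensen's inequality, we get
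$$
\sum_{j=1}^d\|\mathbb E\widetilde{\mathbf w}-\mathbb E\mathbf w^{-j}\|^2\le4\bar\kappa. \tag{S.3}
$$

The outputs $\mathbf w$ and $\widetilde{\mathbf w}$ are the same function of the sequence of selected ranks. In each run these ranks are independent. Lemma S.3, the inequality $u/d\le\alpha u/s$ and (S.2) therefore give
$$
\sqrt d\,\|\mathbb E\mathbf w-\mathbb E\widetilde{\mathbf w}\|\le2\sqrt{26u/d}\le15\sqrt{\log(1+\kappa)/s}.
$$
Combining this with (S.3) by Minkowski's inequality proves the first bound. The second follows from $\bar\kappa\le2\kappa$, $\log(1+\kappa)\le\kappa$ and $s\ge3$. $\square$

**Proof of Theorem 3(a).** In both encodings, the nonzero increments $\mathbf w_t-\mathbf w_{t-1}$ along a path are distinct standard basis elements. A sum of $\ell$ increments therefore has norm at most $\sqrt\ell$.

If $\kappa\le1$, apply Theorem 1 with $\rho^2=T\le2\kappa/q$. This gives $d\cdot\mathrm{FI}_\infty\lesssim\kappa^2/q\le\Psi$.

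If $\kappa>1$, put $\ell=\lceil\kappa+1/\alpha\rceil$ and $T_i=\max\{T-i\ell,0\}$, and write
$$
\mathbf w_T=\sum_{i\ge0}(\mathbf w_{T_i}-\mathbf w_{T_{i+1}}).
$$
The $i$-th summand is the output of a greedy recursion of depth $T_i$, and its norm is at most $\sqrt\ell$. Lemma S.1(3) gives $\kappa(T_i)\le2^{-i}\kappa$. By Theorem 1 and Minkowski's inequality,
$$
\sqrt{d\cdot\mathrm{FI}_\infty}\lesssim\sum_{i\ge0}\sqrt{2^{-i}\ell\kappa}\lesssim\sqrt{\kappa^2+\kappa/q}=\sqrt\Psi .\qquad\square
$$

**Proof of Proposition 1.** Independence of the rounds gives
$$
\mathrm{FI}_B=\mathrm{FI}_\infty+\frac1{dB}\sum_j\mathbb E\big\|\mathbf w-\mathbf w^{-j}-\mathbb E(\mathbf w-\mathbf w^{-j})\big\|^2 .
$$
We have $\mathbf w^{-j}=\mathbf w$ unless the full run selects $j$. Hence $\sum_j\|\mathbf w-\mathbf w^{-j}\|^2\le4\rho^2T$ on every path, which proves the first claim. The bounds for $B\ge1/q$ follow from Lemma S.1(1), with $\rho^2=T$ for the encodings.

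At $T=1$, let $N_j$ be the number of rounds that select $j$. The entry for feature $j$ vanishes in the run without $j$, so $d\cdot\mathrm{FI}_B\ge\sum_j\mathbb E N_j^2/B^2\ge1/B$. Since $\Psi\asymp q$ at this depth, the last claim follows. $\square$

## S.3 Proof of the Lower Bounds for Predictions

### S.3.1 Trees that Solve Set Cover

Take a finite family of nonempty sets $E\subset[d]$, called *edges*, with positive integer weights $W_E$. For a large integer $N$, form a dataset with $N$ copies of $(\mathbf 0,-1)$ and $N^2W_E$ copies of $(\mathbf 1_E,+1)$ for each edge $E$. The query is $\mathbf x=\mathbf 0$.

An edge is *covered* if it contains a used feature. The current cell contains exactly the copies of the origin and the points of the uncovered edges. The *load* of a feature is the total weight of the uncovered edges that contain it.

Suppose the cell has $n_-\ge1$ negative and $n_+$ positive labels. Its sum of squares is $4n_-n_+/(n_-+n_+)$, which is strictly increasing in $n_+$. A split moves only positive points to the other child. Thus the forest ranks unused features by load and puts used features last. A tree predicts $-1$ if every edge is covered, and $1-O(1/N)$ otherwise.

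**The bootstrap.** Call a ranking rule *admissible* if it puts unused features first and respects every strict inequality between their loads. It may resolve ties arbitrarily. As $N\to\infty$ with everything else fixed, each bootstrap multiplicity divided by its original value tends to one in probability. There are finitely many used sets. Hence, with probability $1-o(1)$, the bootstrap sample gives an admissible rule and the same predictions up to $o(1)$. Every probability estimate below holds for all admissible rules, and so holds for the bootstrapped algorithm up to $o(1)$.

Suppose that there are $K$ singleton edges $\{j\}$, and that the full run covers all edges with probability at least $p$. Its mean prediction is then at most $1-2p+o(1)$. The run without such a feature $j$ never covers $\{j\}$, so its mean prediction is $1-o(1)$. Therefore
$$
\liminf_{N\to\infty}d\cdot\mathrm{FI}_\infty\ge4Kp^2. \tag{S.4}
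$$

### S.3.2 Proof of Theorem 2(a) and (b)

Fix a large universal constant $C_0$. We call the case $qT\le C_0$ *shallow* and the case $qT>C_0$ *deep*. By Lemma S.1(1), $\kappa\asymp qT$ in the shallow case and $\kappa\ge C_0/2$ in the deep case.

**Upper bounds.** The upper bound in (a) follows from Theorem 1 and $\mathrm{FI}_\infty\le4$. Under the hypothesis of (b), both $\bar\kappa\log(1+\kappa)/s$ and $\log(1+\kappa)/s$ are at most $d/s=1/q$. Expanding the square in Theorem 1 gives $\Pi\le4\kappa+C/q$.

**Lower bound in (a), shallow case.** Use a single edge $S$ of size $K=\max\{2,\lceil1/(2qT)\rceil\}$. It is covered exactly when some candidate set meets $S$. For $j\in S$, let $G_j$ be the event that no candidate set meets $S\setminus\{j\}$. If $K>2$, then $\mathbb P(G_j)\ge1-(K-1)qT\ge1/2$. If $K=2$, then $\mathbb P(G_j)=(1-q)^T\ge e^{-2C_0}$.

Given $G_j$, feature $j$ is offered at least once with probability at least $1-(1-q)^T\gtrsim qT$. The full run then covers $S$ and the reduced run does not. The reverse never occurs. Deleting $j$ thus changes the mean prediction by at least $cqT$, and
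$$
d\cdot\mathrm{FI}_\infty\gtrsim K(qT)^2\gtrsim qT\asymp\kappa .
$$
Since $K\ge2$, the non-bagged tree covers $S$ at its first step whichever feature is deleted. This dataset therefore also has $\mathrm{FI}_{\rm nb}=0$.

**Lower bound in (a), deep case.** Use $K=\min\{d,\lfloor(1+\kappa)/2\rfloor\}$ singleton edges. The features of the uncovered edges occupy the top ranks, so Lemma S.4 applies to their number. It gives $p\ge1/2$, and (S.4) gives $\Pi\ge K\gtrsim\min\{\kappa,d\}$.

**Lower bound in (b).** The claim is trivial if $\kappa<1$. Otherwise use $K=\lfloor\kappa\rfloor\le d$ singleton edges. By Lemma S.4, (S.4) and $p^2\ge2p-1$,
$$
\Pi\ge4K-\frac{8K}{\alpha(1+\kappa)}\ge4\kappa-\frac{10}q .\qquad\square
$$

For the non-bagged tree, at most $T$ deletions change the prediction, each by at most $2$. The dataset with $T$ singleton edges attains this as $N\to\infty$. This proves the value $4T$ quoted in Section 3.2.

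### S.3.3 The Gate and the Proof of Theorem 2(c)

We add a *gate* that occupies the non-bagged tree for all $T$ steps but delays a randomized tree by only $O(1/q)$ steps in expectation.

Take new features $z^+,z^-$ and $g_i,g_i'$ for $i\in[T]$. Add the $2T$ edges $\{g_i,g_i',z^\pm\}$, each of weight $W_i=3^{T-i}W$. Here $W$ exceeds the total weight of all other edges. The gate is *open* when all its edges are covered. Its *deficit* is the least number of additional features needed to open it. The deficit never increases, and it is at most two because $z^+$ and $z^-$ together open the gate. We claim two properties.

* **(G1)** Whichever feature is deleted, if any, the non-bagged run selects $g_i$ or $g_i'$ at step $i$. It takes the first available one in the tie-breaking order.
* **(G2)** Whenever the deficit is positive, selecting one of the three top-ranked features lowers it.

Suppose the gate is closed and neither $z^+$ nor $z^-$ is used. Let $i$ be the least index for which neither $g_i$ nor $g_i'$ is used. These two features have load $2W_i$. The features $z^\pm$ have loads in $[W_i,3W_i/2)$, and all other loads are below $W_i$. So $g_i,g_i'$ hold ranks 1 and 2, and $z^\pm$ hold ranks 3 and 4. This proves (G1). It also proves (G2) when the deficit is two, since neither $z^\pm$ can then have been used.

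If the deficit is one, a feature that opens the gate has strictly larger load than any feature that does not. The top-ranked feature therefore opens it, which completes the proof of (G2).

Each of the three top ranks is selected with probability at least
$$
P_s(3)=q\,\frac{d-s}{d-1}\cdot\frac{d-s-1}{d-2}\ge\frac q4 .
$$
By (G2), the expected number of steps that begin with a closed gate is at most $8/q$. Hence
$$
\mathbb P(\text{the gate is closed after }u\text{ steps})\le\frac8{qu}. \tag{S.5}
$$

Now combine the gate with $K\le T$ singleton edges. This uses at most $3T+2\le d$ features. By (G1), the final cell of the non-bagged tree contains the same observations after every deletion, so $\mathrm{FI}_{\rm nb}=0$. Once the gate is open, the features of the uncovered singleton edges occupy the top ranks. We can thus apply Lemma S.4 from time $u$ onward.

The bound $\Pi_0\ge c\kappa$ was proved above in the shallow case. In the deep case, take $u=\lceil16/q\rceil$ and $K=\lfloor(1+\kappa(T-u))/2\rfloor$. For $C_0$ large, Lemma S.1(2) gives $1\le K\le\kappa(T-u)$ and $K\gtrsim\kappa$. By (S.5) and Lemma S.4, all edges are covered with probability at least $1/4$. Thus (S.4) gives $\Pi_0\gtrsim\kappa$.

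The second bound in (c) is trivial if $\kappa\le1/q$. Otherwise take $u=\lceil\sqrt{\kappa/q}\rceil\le T$ and $K=\lfloor\kappa(T-u)\rfloor\ge\kappa-u-1$. Some edge stays uncovered with probability at most
$$
\frac8{qu}+\frac1{\alpha(1+\kappa(T-u))}.
$$
By (S.4) and $p^2\ge2p-1$,
$$
\Pi_0\ge4K-\frac{64\kappa}{qu}-\frac8q\ge4\kappa-C\sqrt{\kappa/q}.\qquad\square
$$

**Remark S.1.** Let $3\le\kappa\le d$ and $K=\lfloor(1+\kappa)/4\rfloor$, and omit the bootstrap. Lemma S.4 then gives collection probability at least $3/4$. With $K$ singleton edges of weight one and $N=1$, the dataset has $K+1$ observations. The full run has mean prediction at most $-1/2$, while each of the $K$ reduced runs predicts at least $0$. Hence $d\cdot\mathrm{FI}_\infty\ge K/4$.

Alternatively, take the full design $\{0,1\}^d$, put $\sigma_j=2x_j-1$, and let
$$
y=\frac{\prod_{j\le K}\sigma_j+\varepsilon\sum_{j\le K}\sigma_j}{1+\varepsilon K}
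$$
for a small $\varepsilon>0$. In every cell, the unused features in $[K]$ are exactly those with a positive split decrease. Up to $O(\varepsilon K)$, a tree predicts $\prod_{j\le K}\sigma_j$ if it has used all of them, and zero otherwise. For $\varepsilon$ small enough, $d\cdot\mathrm{FI}_\infty\ge K/4$ at every design point.

## S.4 Proof of the Lower Bounds for Selection Paths

For RFS, we specify the columns and the response as vectors in a Euclidean space, and then replicate each row $N$ times. For each used set, the residual sum of squares is continuous in the positive row weights. The bootstrap argument of Section S.3.1 therefore applies with gains in place of loads.

For the forest, the first row of $\mathbf w_T$ is the indicator of the used set. It thus suffices, for both algorithms, to bound the instability of this indicator from below.

### S.4.1 The Shallow Case

Let $|S|=T+\lceil1/q\rceil\le d$. For the forest, use equally weighted singleton edges on $S$. For RFS, use the identity design with response $\mathbf 1_S$.

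The non-bagged run selects the first $T$ members of $S$ in the tie-breaking order. Deleting one of them replaces it by the next member. Hence $\mathrm{FI}_{\rm nb}=2T/d$.

In the randomized run, at least $1/q$ unused members of $S$ occupy the top ranks at every step. One of them is selected with probability at least $1-e^{-1}\ge1/2$. Let $p_j$ be the probability that $j$ is used. Then $\sum_{j\in S}p_j\ge T/2$. The run without $j$ never uses $j$, so
$$
d\cdot\mathrm{FI}_\infty\ge\sum_{j\in S}p_j^2\ge\frac{T^2}{4|S|}\gtrsim qT^2\asymp\Psi .
$$

### S.4.2 The Deep Case

Set
$$
u=\lceil16/q\rceil,\qquad\ell=\lceil\kappa/4+16/q\rceil,\qquad v=T-u-\ell,\qquad K=\lfloor(1+\kappa(v))/2\rfloor-1 .
$$
We have $u+\ell\le\kappa/4+33/q$, so $v>0$ for $C_0$ large. Applying the two inequalities of Lemma S.1(2) in turn gives $1+\kappa(v)\ge e^{-66}(1+3\kappa/4)$. For $C_0$ large, it follows that $K\ge1$, $K\asymp\kappa$ and $K+1\le\kappa(v)$. Also $\ell\ge32$ and $K\ell\asymp\Psi$.

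We use a gate on at most $4T$ features, with deficit at most two, that satisfies (G1) and (G2). The other features form a *lock*. They consist of a set $S$ of $K$ *keys*, a set $U$ of $2\ell$ *locked* features, and a set $V$ of *fillers*. Since $d\ge100T$, we have $|V|\ge93T$. Writing $A$ for the used set, we require three properties.

* **(L1)** There is an integer $0\le k(A)\le K+1$ that is nonincreasing in $A$ and vanishes only if $S\subset A$. When the gate is open, selecting any of the $k(A)$ top-ranked features lowers $k$.
* **(L2)** When the gate is open and $S\subset A$, the unused members of $U$ occupy the top ranks.
* **(L3)** When $S\not\subset A$ and $A\cap U\ne\varnothing$, every unused filler outranks every unused member of $U$.

We construct such datasets in the next two subsections. First we show that they prove the theorem. Property (G1) gives $\mathrm{FI}_{\rm nb}=2T/d$, because deleting a selected feature replaces it by its twin and changes nothing else.

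Consider the full randomized run. By (S.5), the gate is open at time $u$ with probability at least $1/2$. Given this, (L1) and Lemma S.4 show that all keys are used by time $u+v$ with probability at least $1/2$. On this event, consider the last $\ell$ steps. As long as $|A\cap U|<\ell$, property (L2) places more than $\ell\ge1/q$ unused members of $U$ at the top. One of them is then selected with probability at least $1/2$. The final count $|A_T\cap U|$ thus dominates a $\mathrm{Binomial}(\ell,1/2)$ variable on this event, and
$$
\mathbb E|A_T\cap U|\ge\ell/8 .
$$

Now delete a key $j$, so that $S\not\subset A$ throughout. After the first selection from $U$, property (L3) places at least $92T$ fillers above each unused member of $U$. Since $P_s$ is nonincreasing, $P_s(r)\le1/r$. Each such member is therefore selected with probability at most $1/(92T)$ per step. Hence
$$
\mathbb E|A_T^{-j}\cap U|\le1+\frac{2\ell}{92}\le\frac\ell{16}.
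$$

Cauchy–Schwarz on the $2\ell$ coordinates of $U$ gives, for each key $j$,
$$
\|\mathbb E\mathbf w_T-\mathbb E\mathbf w_T^{-j}\|^2\ge\frac{(\ell/16)^2}{2\ell}-o(1)=\frac{\ell}{512}-o(1),
$$
where $o(1)$ accounts for the bootstrap. Summing over the keys and taking $N$ large yields $d\cdot\mathrm{FI}_\infty\gtrsim K\ell\asymp\Psi$.

### S.4.3 Construction for the Forest

Use the gate of Section S.3.3 together with the following edges:

* $\{j\}$ of weight $4d$, for each $j\in S$;
* $\{j,i\}$ of weight $2$, for each $j\in S$ and $i\in V$;
* $\{i\}$ of weight $1$, for each $i\in U$.

Let $r=|S\setminus A|$. An unused key has load at least $4d$. An unused filler has load $2r\le2d$, and an unused member of $U$ has load $1$. Gate features have load zero once the gate is open. Properties (L1)–(L3) follow with $k(A)=r$.

### S.4.4 Construction for Forward Selection

The lock and the gate occupy disjoint rows, and the response is $\mathbf y_{\rm lock}+\mathbf y_{\rm gate}$. Gains in one block thus do not depend on selections in the other.

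**The lock.** Let $\mathbf e_i$, for $i\in S\cup U\cup V$, be orthonormal. The column of $i\in S\cup V$ is $\mathbf e_i$. The column of $i\in U$ is $\sum_{j\in S}\mathbf e_j+\eta\,\mathbf e_i$, where $\eta>0$. Set
$$
\mathbf y_{\rm lock}=\sum_{j\in S}a_j\mathbf e_j+2\sum_{i\in U}\mathbf e_i+\sum_{i\in V}\mathbf e_i .
$$
Write $M=S\setminus A$, $r=|M|$, $a_M=\sum_{j\in M}a_j$ and $m=|A\cap U|$.

After the used keys are projected out, the used columns of $U$ become $\sum_{j\in M}\mathbf e_j+\eta\,\mathbf e_i$. Their pairwise differences are orthogonal to their average and to the response, so only the average contributes to the fit. The explained sum of squares in this block is therefore
$$
\sum_{j\in A\cap S}a_j^2+|A\cap V|+\mathbf 1\{m\ge1\}\,\frac{(a_M+2\eta)^2}{r+\eta^2/m}.
$$
An unused filler always has gain $1$. Taking differences gives the limits of the other gains as $\eta\downarrow0$:

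| State | Unused key $j$ | Unused member of $U$ |
|---|---|---|
| $r=0$ | none | $4$ |
| $r\ge1,\ m=0$ | $a_j^2$ | $a_M^2/r$ |
| $r=1,\ m\ge1$ | $4m$ | $0$ |
| $r\ge2,\ m\ge1$ | $(ra_j-a_M)^2/(r(r-1))$ | $0$ |

Choose positive numbers $a_j$ that are linearly independent over $\mathbb Q$. Every entry that involves them is then positive, for all $M$ and $j\in M$. Scale them so that all these entries exceed $2$. Then choose $\eta$ so small that every gain is within $1/2$ of its limit. Gate columns will have gain zero once the gate is open, so the table gives (L2) and (L3).

For (L1), take $k(A)=r+\mathbf 1\{m=0\}$. If $m=0$, the unused keys and the members of $U$ together occupy the top $r+2\ell$ ranks, and selecting any of them lowers $k$. If $m\ge1$, the $r$ unused keys occupy the top ranks.

**The gate.** Let $\mathbf f_i,\mathbf h_i$, for $i\in[T]$, be orthonormal. Put $W_i=2^{-i}W$ and $\mathbf y_{\rm gate}=\sum_iW_i\mathbf f_i$. Use the $4T$ columns
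$$
g_i=g_i'=\mathbf f_i,\qquad z_i^\pm=\sum_{l\ge i}W_l\mathbf f_l\pm W_i\mathbf h_i .
$$
The gate is open when $\mathbf y_{\rm gate}$ lies in the span of the used columns. Its deficit is at most two, because $z_1^+$ and $z_1^-$ open it. Choose $W$ so large that every nonzero gain of a gate column, in every state, exceeds $\|\mathbf y_{\rm lock}\|^2$. This is possible because there are finitely many states and these gains scale as $W^2$.

If the deficit is one, a column that opens the gate has strictly larger gain than any column that does not. So (G2) holds in this case.

Next suppose that the gate is closed, and let $i$ be the least index for which neither $g_i$ nor $g_i'$ is used. Assume also that no $z_l^\pm$ with $l\le i$ is used. This holds whenever the deficit is two, since otherwise the partner $z_l^\mp$ would open the gate.

The used gate columns then span $\mathbf f_1,\dots,\mathbf f_{i-1}$ together with a subspace of $\operatorname{span}\{\mathbf f_l,\mathbf h_l:l>i\}$. The residual of $\mathbf y_{\rm gate}$ is thus $\mathbf r=W_i\mathbf f_i+\mathbf r'$, where $\mathbf r'\in\operatorname{span}\{\mathbf f_l,\mathbf h_l:l>i\}$ and $\|\mathbf r'\|^2<W_i^2/3$. The gains are as follows.

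* The columns $g_i,g_i'$ have gain $W_i^2$, and $g_l,g_l'$ with $l<i$ have gain zero.
* For $l\le i$, the column $z_l^\pm$ has residual $\mathbf r\pm W_l\mathbf h_l$ and hence gain $\|\mathbf r\|^4/(\|\mathbf r\|^2+W_l^2)$. This is strictly largest at $l=i$, where it lies in $[W_i^2/2,\,16W_i^2/21]$.
* Every gate column of index greater than $i$ has gain at most $\|\mathbf r'\|^2<W_i^2/3$.

So $g_i,g_i'$ hold ranks 1 and 2, and $z_i^\pm$ hold ranks 3 and 4. Induction on $i$ gives (G1). After one of $z_i^\pm$ is selected, its partner opens the gate, which gives (G2) when the deficit is two. This completes the proof of Theorem 3(b). $\square$
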